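\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\def\F{\mathbb{F}}\def\R{\mathbb{R}}\def\C{\mathbb{C}}
\def\bs{\boldsymbol}
\def\xx{\bs{x}}\def\yy{\bs{y}}\def\zz{\bs{z}}\def\uu{\bs{u}}\def\vv{\bs{v}}
\def\ww{\bs{w}}\def\sss{\bs{s}}\def\hh{\bs{h}}\def\gv{\bs{g}}\def\pp{\bs{p}}
\def\qq{\bs{q}}\def\rr{\bs{r}}\def\cc{\bs{c}}\def\ee{\bs{e}}\def\ff{\bs{f}}
\def\mm{\bs{m}}\def\one{\bs{1}}\def\zero{\bs{0}}
\def\ggamma{\bs{\gamma}}\def\bbeta{\bs{\beta}}\def\xxi{\bs{\xi}}\def\llambda{\bs{\lambda}}
\def\UU{\bs{U}}\def\KK{\bs{K}}\def\HH{\bs{H}}\def\YY{\bs{Y}}\def\MM{\bs{M}}
\def\AAA{\bs{A}}\def\BB{\bs{B}}\def\PP{\bs{P}}\def\XX{\bs{X}}
\def\MPE{\text{\it\tiny MPE}}\def\RRE{\text{\it\tiny RRE}}
\def\sM{\sss^{\MPE}}\def\sR{\sss^{\RRE}}
\def\ii{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
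\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\blacksquare$\vskip0.1in}

\begin{document}
\title{\bf Fixed-Order Minimal Polynomial and Reduced Rank Extrapolation Cannot Have Different Limits on Geometrically Convergent Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Let Minimal Polynomial Extrapolation (MPE) and Reduced Rank Extrapolation (RRE) of a fixed order $k$ be applied to the terms $\xx_n,\ldots,\xx_{n+k+1}$ of a vector sequence with limit $\sss$. Suppose that their outputs tend to $\sM$ and $\sR$ as $n\to\infty$. We ask how the three limits are related. We answer the question for every $k$, every dimension $N\geq k+1$, and every inner product, assuming that any $k+1$ consecutive differences of the sequence are linearly independent. The main tool is an inequality that bounds the true error of RRE by the true errors of MPE of the same order, however the sequence is generated. It implies that $\sM=\sR$ whenever $\{\xx_n\}$ converges geometrically. For $k\geq2$, no slower rate of convergence guarantees this. Without a rate, the possible limits are exactly those with $\sR=\sss$ when $k=1$ (and also $\sM=\sss$ in the real case, but not in the complex case), those with $\sR$ on the segment $[\sss,\sM]$ when $k=2$, and all triples when $k\geq3$. The common limit of the two methods can be wrong. The smallest order at which this happens is $2$ for geometrically convergent sequences, and $3$ for sequences generated by contractions, even by $C^\infty$ contractions.
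\end{abstract}

\noindent{\bf Mathematics Subject Classification:} 65B05, 65H10, 40A05.

\medskip\noindent{\bf Keywords and expressions:} Vector extrapolation methods, minimal polynomial extrapolation (MPE), reduced rank extrapolation (RRE), row convergence, quasi-regularity, Aitken's process, Henrici's transformation.

\section{Introduction}\label{se1}

{\em Minimal Polynomial Extrapolation} (MPE), due to Cabay and Jackson \cite{CJ}, and {\em Reduced Rank Extrapolation} (RRE), due to Kaniel and Stein \cite{KS}, Eddy \cite{Eddy}, and Me\v{s}ina \cite{Mesina}, estimate the limit of a vector sequence $\{\xx_n\}$ from a few of its terms. Out of $\xx_n,\ldots,\xx_{n+k+1}$, they form vectors $\sM_{n,k}$ and $\sR_{n,k}$. With the order $k$ fixed, the sequence $\{\sss_{n,k}\}_{n=0}^\infty$ is called the $k$th {\em row} of the method.

The convergence of the rows has been studied for sequences with a known structure. Linear fixed-point iterations are treated in Sidi \cite{Sidi86}, \cite{Sidi94}. For smooth nonlinear contractions, Sidi \cite{Sidi20} proves the convergence of the rows of RRE, assuming a uniform bound on the pseudoinverses of certain Krylov matrices formed from the Jacobian.

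The paper by Sidi \cite{Sidi17} needs no such structure. It shows that, for an arbitrary sequence, $\sR_{n,k}$ is a convex combination of $\sR_{n,k-1}$ and $\sM_{n,k}$ whenever the latter exists. This extends the relations between Krylov subspace methods found by Brown \cite{Brown} and Weiss \cite{Weiss} and developed, among others, by Cullum and Greenbaum \cite{CG} and by Chen and Meurant \cite{CM}. In all of these relations, $n$ is fixed and $k$ varies. Their usual interpretation is that the two methods succeed or fail together. For nonlinear sequences, this interpretation rests on least squares residuals, which need not reflect the true errors.

It is natural to put the interpretation to the simplest test. Suppose that
\begin{equation}\label{limits}
\xx_n\to\sss,\qquad \sM_{n,k}\to\sM,\qquad \sR_{n,k}\to\sR\qquad\text{as } n\to\infty.
\end{equation}
{\em Must $\sM=\sR$? More generally, which triples $(\sss,\sM,\sR)$ occur?}

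The closest earlier result known to us concerns scalar sequences and $k=1$, where both methods reduce to Aitken's $\Delta^2$-process. Lubkin \cite{Lubkin}, in the real case, and Tucker \cite{Tucker}, in the complex case, proved that if a sequence and its Aitken transform both converge, then their limits are equal. For MPE and RRE, the question does not appear to have been raised. The relation of \cite{Sidi17} does not settle it, because it involves row $k-1$, about which \eqref{limits} says nothing.

Our answer has two parts. Both assume that any $k+1$ consecutive differences of the sequence are linearly independent.
\begin{enumerate}
\item In Section \ref{se3}, we prove an inequality between the $k$th rows of the two methods, valid for arbitrary sequences. It implies that if $\xx_n-\sss=O(q^n)$ with $q<1$, and $\sM_{n,k}$ exists for all large $n$, then for every vector $\zz$,
\begin{equation}\label{main}
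\liminf_{n\to\infty}\|\sR_{n,k}-\zz\|\leq\frac12\bigg(1+\frac1{\sqrt{1-q^2}}\bigg)\limsup_{n\to\infty}\|\sM_{n,k}-\zz\|.
\end{equation}
The constant does not depend on $k$, on the dimension, or on the inner product. Taking $\zz=\sss$ compares the true errors. Taking $\zz=\sM$ in the situation \eqref{limits} gives $\sM=\sR$.
\item In Section \ref{se4}, we determine all possible triples for convergent sequences, for geometrically convergent sequences, and for sequences generated by contractions; see Table \ref{tab}. In particular, for $k\geq2$, geometric convergence is exactly the rate that forces $\sM=\sR$. It does not force this common limit to be $\sss$. Thus, the two methods are tied to each other more closely than either is tied to the sequence.
\end{enumerate}

We work in $\F^N$, where $\F=\R$ or $\F=\C$, with an inner product $\ip{\yy}{\zz}=\yy^*\MM\zz$ and its norm $\|\cdot\|$. Here $\MM$ is any hermitian positive definite matrix. The substitution $\xx_n\mapsto\MM^{1/2}\xx_n$ reduces all our statements to the case $\MM=\bs{I}$, which we assume from now on. The forward difference in $n$ is denoted by $\Delta$, and $[\yy,\zz]$ is the closed real segment with ends $\yy$ and $\zz$.

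\section{The rows of MPE and RRE}\label{se2}
\subsection{General preliminaries}

Fix $k\geq1$ and $N\geq k+1$. Put $\uu_n=\Delta\xx_n$ and $\UU_{n,j}=[\,\uu_n\,|\cdots|\,\uu_{n+j}\,]$. Our standing assumption, which is the condition $k<k_0$ of \cite{Sidi17} imposed for each $n$, is
\begin{equation}\label{rank}
\operatorname{rank}(\UU_{n,k})=k+1\quad\text{for all } n.
\end{equation}
For $0\leq j\leq k$, both methods have the form $\sss_{n,j}=\sum_{i=0}^j\gamma_i\xx_{n+i}$ with $\sum_{i=0}^j\gamma_i=1$.
\begin{itemize}
\item For RRE, $\ggamma=\ggamma^\RRE_{n,j}$ minimizes $\|\UU_{n,j}\ggamma\|$ under this constraint.
\item For MPE, we minimize $\|\UU_{n,j}\cc\|$ subject to $c_j=1$ and put $\ggamma^\MPE_{n,j}=\cc/\sum_ic_i$. Thus $\sM_{n,j}$ exists if and only if $\sum_ic_i\neq0$, and then $\UU_{n,j}\ggamma^\MPE_{n,j}$ is orthogonal to $\uu_n,\ldots,\uu_{n+j-1}$.
\end{itemize}
When we say that a row of MPE converges, it is understood that its terms exist for all large $n$. We write
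$$\mu_{n,j}=\|\UU_{n,j}\ggamma^\RRE_{n,j}\|^{-2},\qquad \nu_{n,j}=\|\UU_{n,j}\ggamma^\MPE_{n,j}\|^{-2}.$$
By the definition of RRE,
\begin{equation}\label{mulower}
\mu_{n,j}\geq\mu_{n,0}=\|\uu_n\|^{-2}.
\end{equation}
We will use the following result of \cite[Section 3]{Sidi17}.

\begin{theorem}[Sidi]\label{th:sidi}
If $1\leq j\leq k$ and $\sM_{n,j}$ exists, then $\mu_{n,j}=\mu_{n,j-1}+\nu_{n,j}$ and
\begin{equation}\label{sidig}
\mu_{n,j}\ggamma^\RRE_{n,j}=\mu_{n,j-1}\begin{bmatrix}\ggamma^\RRE_{n,j-1}\\0\end{bmatrix}+\nu_{n,j}\ggamma^\MPE_{n,j}.
\end{equation}
Hence
\begin{equation}\label{sidis}
\mu_{n,j}\sR_{n,j}=\mu_{n,j-1}\sR_{n,j-1}+\nu_{n,j}\sM_{n,j}.
\end{equation}
\end{theorem}

\subsection{The special case $k=1$}
Solving the two least squares problems, we find
\begin{gather}
\sM_{n,1}=\xx_n+\frac{\uu_n}{\alpha_n},\qquad \alpha_n=1-\frac{\ip{\uu_n}{\uu_{n+1}}}{\|\uu_n\|^2},\label{mpe1}\\
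\sR_{n,1}=\xx_n-\frac{\ip{\Delta\uu_n}{\uu_n}}{\|\Delta\uu_n\|^2}\,\uu_n,\qquad
\|\sR_{n,1}-\xx_n\|\leq\frac{\|\uu_n\|^2}{\|\Delta\uu_n\|}.\label{rre1}
\end{gather}

\subsection{Henrici's transformation}
Our constructions start from sequences whose dimension equals the order of extrapolation. For a sequence $\{\yy_n\}$ in $\F^d$, let
$$\HH_n=\begin{bmatrix}1&\cdots&1\\ \Delta\yy_n&\cdots&\Delta\yy_{n+d}\end{bmatrix},\qquad
\YY_n=[\,\Delta\yy_n\,|\cdots|\,\Delta\yy_{n+d-1}\,].$$
Note that $\det\HH_n=\det[\,\Delta^2\yy_n\,|\cdots|\,\Delta^2\yy_{n+d-1}\,]$. If $\HH_n$ is nonsingular, we define $\bbeta_n$ and $\hh_n$ by
\begin{equation}\label{henrici}
\sum_{i=0}^d\beta_{n,i}=1,\qquad \sum_{i=0}^d\beta_{n,i}\Delta\yy_{n+i}=\zero,\qquad \hh_n=\sum_{i=0}^d\beta_{n,i}\yy_{n+i}.
\end{equation}
The sequence $\{\hh_n\}$ is the {\em Henrici transform} \cite{Henrici} of $\{\yy_n\}$. By Cramer's rule,
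\begin{equation}\label{cramer}
\beta_{n,d}=\pm\det\YY_n/\det\HH_n.
\end{equation}
We identify a coefficient vector such as $\bbeta_n$ with the polynomial $\beta_n(\zeta)=\sum_i\beta_{n,i}\zeta^i$.

\section{The rows of MPE and RRE are related}\label{se3}
\subsection{A Frobenius norm and an identity}

Let $V_{n,j}=\operatorname{span}\{\uu_n,\ldots,\uu_{n+j}\}$, where $0\leq j\leq k$. By \eqref{rank}, for each $\zz\in\F^N$ there is a unique linear map
$$L_{n,j}(\zz):V_{n,j}\to\F^N,\qquad \uu_{n+i}\mapsto\xx_{n+i}-\zz\quad(0\leq i\leq j).$$
Let $E_{n,j}(\zz)$ be the square of its Frobenius norm, that is, the sum of $\|L_{n,j}(\zz)\qq\|^2$ over the vectors $\qq$ of any orthonormal basis of $V_{n,j}$.\footnote{Following the Frobenius norm of a secant-type matrix from step to step is a familiar device in the analysis of quasi-Newton methods; see Broyden, Dennis, and Mor\'e \cite{BDM}.}

\begin{lemma}\label{le:E}
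For every $\zz$ and $0\leq j\leq k$,
\begin{equation}\label{E1}
\mu_{n,j}\|\sR_{n,j}-\zz\|^2\leq E_{n,j}(\zz).
\end{equation}
If $\sM_{n,k}$ exists, then
\begin{equation}\label{E2}
E_{n+1,k-1}(\zz)\leq E_{n,k}(\zz)=E_{n,k-1}(\zz)+\nu_{n,k}\|\sM_{n,k}-\zz\|^2.
\end{equation}
\end{lemma}
\begin{proof}
If $\sum_i\gamma_i=1$, then $L_{n,j}(\zz)$ maps $\UU_{n,j}\ggamma$ to $\sum_i\gamma_i\xx_{n+i}-\zz$. Applying the map to the unit vector $\sqrt{\mu_{n,j}}\,\UU_{n,j}\ggamma^\RRE_{n,j}$ gives \eqref{E1}.

Both $L_{n,k-1}(\zz)$ and $L_{n+1,k-1}(\zz)$ are restrictions of $L_{n,k}(\zz)$. This gives the inequality in \eqref{E2}. An orthonormal basis of $V_{n,k-1}$ is completed to one of $V_{n,k}$ by $\sqrt{\nu_{n,k}}\,\UU_{n,k}\ggamma^\MPE_{n,k}$, and the image of this vector is $\sqrt{\nu_{n,k}}\,(\sM_{n,k}-\zz)$. This gives the equality.
\end{proof}

\subsection{Main results}

Our first theorem relates two rows of the same order. It does not require the sequence to converge.

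\begin{theorem}\label{th:row}
Assume that $\sM_{i,k}$ exists for $m\leq i\leq n$. For any $\zz\in\F^N$, put
$$a_i=\|\sM_{i,k}-\zz\|,\qquad b_i=\|\sR_{i,k}-\zz\|.$$
\begin{enumerate}
\item We have
\begin{equation}\label{sum}
\mu_{n,k}\,b_n^2\leq E_{m,k-1}(\zz)+\sum_{i=m}^n\nu_{i,k}\,a_i^2.
\end{equation}
\item If $a_i<b_i$ for $m\leq i\leq n$, then
\begin{equation}\label{prod}
\mu_{n,k}\,b_n^2\leq E_{m,k-1}(\zz)\prod_{i=m}^n\bigg(1+\frac{a_i^2}{4b_i(b_i-a_i)}\bigg).
\end{equation}
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Proof of part 1:} Use \eqref{E1} once and \eqref{E2} repeatedly.

\noindent{\em Proof of part 2:} Fix $i$, and write $\mu=\mu_{i,k-1}$ and $\nu=\nu_{i,k}$. By Theorem \ref{th:sidi} and the triangle inequality,
$$\mu\|\sR_{i,k-1}-\zz\|\geq(\mu+\nu)b_i-\nu a_i=\mu b_i+\nu(b_i-a_i)\geq2\sqrt{\mu\nu\, b_i(b_i-a_i)}.$$
Hence $E_{i,k-1}(\zz)\geq4\nu b_i(b_i-a_i)$ by \eqref{E1}. We use this to eliminate $\nu$ from \eqref{E2}, and obtain
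$$E_{i+1,k-1}(\zz)\leq E_{i,k}(\zz)\leq E_{i,k-1}(\zz)\bigg(1+\frac{a_i^2}{4b_i(b_i-a_i)}\bigg).$$
Iterating, and using \eqref{E1} again, we arrive at \eqref{prod}.
\end{proof}

By \eqref{mulower}, the factor $\mu_{n,k}$ in \eqref{prod} grows at least as fast as $\|\uu_n\|^{-2}$. When $\uu_n$ tends to zero quickly, MPE therefore cannot stay much closer than RRE to a point $\zz$, unless RRE approaches $\zz$ as well. The next theorem makes this precise.

\begin{theorem}\label{th:agree}
Assume that $\sM_{n,k}$ exists for all large $n$.
\begin{enumerate}
\item If $\liminf_{n\to\infty}\|\uu_n\|^{1/n}\leq q<1$, then \eqref{main} holds for every $\zz$. In particular, if $\sM_{n,k}\to\zz$, then a subsequence of $\{\sR_{n,k}\}$ tends to $\zz$.
\item If $\uu_n\to\zero$ and $\sum_n\|\sM_{n,k}-\zz\|^2<\infty$, then again a subsequence of $\{\sR_{n,k}\}$ tends to $\zz$.
\end{enumerate}
\end{theorem}
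\begin{proof}
{\em Proof of part 1:} The constant in \eqref{main} is at least $1$, so we may assume that $\limsup a_n<\liminf b_n$. Take any $a$ and $b$ with $\limsup a_n<a<b<\liminf b_n$. By \eqref{mulower} and \eqref{prod} with $m$ large,
$$\frac{b^2}{\|\uu_n\|^2}=O(\Lambda^n),\qquad \Lambda=1+\frac{a^2}{4b(b-a)}.$$
Consequently,
$$q^2\geq\frac1\Lambda=1-\frac{a^2}{(2b-a)^2},$$
that is, $2b-a\leq a/\sqrt{1-q^2}$. Now let $a\downarrow\limsup a_n$ and $b\uparrow\liminf b_n$.

\noindent{\em Proof of part 2:} If $\liminf b_n>0$, then for large $m$ the products in \eqref{prod} are bounded in $n$. Then $\mu_{n,k}$ is bounded, contrary to \eqref{mulower}.
\end{proof}

\noindent{\bf Remarks.}
\begin{enumerate}
\item Suppose that $\mu_{n+1,k}\geq\Lambda\mu_{n,k}$ for some $\Lambda>1$ and all large $n$, so that the RRE residual norm drops by a fixed factor at each step. Since $\nu_{i,k}\leq\mu_{i,k}$, we have $\sum_{i=m}^n\nu_{i,k}=O(\mu_{n,k})$. By \eqref{sum}, $\sM_{n,k}\to\zz$ then implies that the whole row $\{\sR_{n,k}\}$ tends to $\zz$.
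\item The agreement of the limits does not depend on \eqref{rank}. If $\UU_{n,k-1}$ has full rank, $\UU_{n,k}$ does not, and $\sM_{n,k}$ exists, then $\sM_{n,k}=\sR_{n,k}$; see \cite[Section 2]{Sidi17}. If this happens for infinitely many $n$, the two rows cannot have different limits.
\end{enumerate}

\subsection{Further restrictions when $k=1$ and $k=2$}

In the two lowest orders, the rows are also tied to the limit of the sequence. Part 1 of the next theorem is a vector form of Tucker's result \cite{Tucker} that a complex series $\sum t_n$ diverges if $\Delta(1/t_n)$ is bounded.

\begin{theorem}\label{th:low}
Let $\xx_n\to\sss$.
\begin{enumerate}
\item A subsequence of $\{\sR_{n,1}\}$ tends to $\sss$.
\item If $\{\sM_{n,1}\}$ converges, and either $\F=\R$ or $\sum_n\|\uu_n\|<\infty$, then its limit is $\sss$.
\item If \eqref{limits} holds with $k=2$, then $\sR\in[\sss,\sM]$.
\item Let $k=2$, and let $\sM_{n,2}$ exist for all large $n$. Assume that $\|\uu_{n+1}\|'\leq q\|\uu_n\|'$ for all large $n$, with some norm $\|\cdot\|'$ and some $q<1$. Then a subsequence of $\{\sM_{n,2}\}$ tends to $\sss$.
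\end{enumerate}
\end{theorem}
\begin{proof}
Since $\zero\neq\uu_n\to\zero$, the convergence criterion for infinite products gives, for any constant $C$,
\begin{equation}\label{div}
\|\uu_{n+1}\|\geq(1-C\|\uu_n\|)\|\uu_n\|\ \text{ for all large } n\quad\Rightarrow\quad\sum_n\|\uu_n\|=\infty.
\end{equation}

\noindent{\em Proof of part 1:} Suppose not. By \eqref{rre1}, there is a constant $C$ with $\|\Delta\uu_n\|\leq C\|\uu_n\|^2$ for all large $n$. Hence $\sum\|\uu_n\|=\infty$ by \eqref{div}, and the unit vectors $\qq_n=\uu_n/\|\uu_n\|$ satisfy $\|\Delta\qq_n\|\leq2C\|\uu_n\|$. Given a large $n$, let $p$ be the first index with $\sum_{i=n}^{p-1}\|\uu_i\|\geq1/(4C)$. Then $\|\qq_i-\qq_n\|\leq1/2$ for $n\leq i<p$, so
$$\|\xx_p-\xx_n\|\geq\sum_{i=n}^{p-1}\|\uu_i\|\operatorname{Re}\ip{\qq_n}{\qq_i}\geq\frac1{8C}.$$
This contradicts the convergence of $\{\xx_n\}$.

\noindent{\em Proof of part 2:} Suppose that the limit is not $\sss$. By \eqref{mpe1}, $\uu_n=\alpha_n\vv_n$ with $\vv_n\to\vv\neq\zero$. Thus $\alpha_n=O(\|\uu_n\|)$. Since $\|\uu_{n+1}\|\geq|1-\alpha_n|\,\|\uu_n\|$, we get $\sum\|\uu_n\|=\infty$ from \eqref{div}. It remains to exclude $\F=\R$. In that case, the equality $\alpha_n\alpha_{n+1}\ip{\vv_n}{\vv_{n+1}}=(1-\alpha_n)\|\uu_n\|^2$ shows that $\alpha_n$ is eventually of one sign. So is $\ip{\vv}{\uu_n}$, whose modulus is asymptotic to $\|\vv\|\,\|\uu_n\|$. Hence $\sum\uu_n$ diverges, a contradiction.

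\noindent{\em Proof of part 3:} By \eqref{sidis}, $\sR_{n,2}\in[\sR_{n,1},\sM_{n,2}]$. Let $n\to\infty$ along the subsequence of part 1.

\noindent{\em Proof of part 4:} By the equivalence of norms, $\sum\|\uu_n\|<\infty$, and there is a constant $C$ such that $\|\xx_n-\sss\|\leq C\|\uu_n\|$ and $\|\uu_n\|\leq C\|\Delta\uu_n\|$ for all large $n$. Write $\ww\in V_{n,1}$ as $\ww=c\,\uu_n+t\,\Delta\uu_n$. Then
$$L_{n,1}(\zz)\ww=c\,(\sss-\zz)+\big[c\,(\xx_n-\sss)+t\,\uu_n\big].$$
By the definition of RRE, the functional $\ww\mapsto c$ has norm $\sqrt{\mu_{n,1}}$. Using \eqref{mulower}, we also have
$$\|t\,\uu_n\|\leq C\big(\|\ww\|+|c|\,\|\uu_n\|\big)\leq2C\sqrt{\mu_{n,1}}\,\|\uu_n\|\,\|\ww\|.$$
Thus the term in brackets has norm at most $3C\sqrt{\mu_{n,1}}\,\|\uu_n\|\,\|\ww\|$, and
\begin{equation}\label{Easym}
\sqrt{E_{n,1}(\zz)}=\sqrt{\mu_{n,1}}\,\big(\|\zz-\sss\|+O(\|\uu_n\|)\big)\quad\text{uniformly in } \zz.
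\end{equation}
For $\zz=\sM_{n,2}$, \eqref{E2} gives $E_{n+1,1}(\zz)\leq E_{n,1}(\zz)$. If $\liminf\|\sM_{n,2}-\sss\|>0$, then \eqref{Easym} yields
$$\mu_{n+1,1}/\mu_{n,1}\leq1+O(\|\uu_n\|+\|\uu_{n+1}\|).$$
Hence $\mu_{n,1}$ is bounded, contrary to \eqref{mulower}.
\end{proof}

\section{The limits obey no other relations}\label{se4}
\subsection{The classification}

We call a sequence with limit $\sss$ {\em geometrically convergent} if $\xx_n-\sss=O(q^n)$ for some $q<1$. We say that it is {\em generated by a contraction} if $\xx_{n+1}=\ff(\xx_n)$, where $\ff$ is a contraction, in some norm, on a neighborhood of $\sss$.

\begin{table}[ht]
\caption{\label{tab}The conditions on the limits in \eqref{limits}.}
\begin{center}\renewcommand{\arraystretch}{1.4}\small
\begin{tabular}{|l|l|c|c|}\hline
Class of sequences & \multicolumn{1}{c|}{$k=1$} & $k=2$ & $k\geq3$\\ \hline
Convergent & $\R$: \ $\sM=\sR=\sss$ & $\sR\in[\sss,\sM]$ & none\\
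 & $\C$: \ $\sR=\sss$ & & \\ \hline
Geometrically convergent & $\sM=\sR=\sss$ & $\sM=\sR$ & $\sM=\sR$\\ \hline
Generated by a contraction & $\sM=\sR=\sss$ & $\sM=\sR=\sss$ & $\sM=\sR$\\ \hline
\end{tabular}
\end{center}
\end{table}

\begin{theorem}\label{th:class}
Let $k\geq1$, $N\geq k+1$, and $\sss,\sM,\sR\in\F^N$. A class in Table \ref{tab} contains a sequence satisfying \eqref{rank} and \eqref{limits} if and only if the corresponding condition holds. Moreover:
\begin{enumerate}
\item For $k\geq2$, every triple allowed in the first class is attained with $\xx_n-\sss=O(\delta_n)$, for any prescribed $\delta_n>0$ such that $\delta_n^{1/n}\to1$.
\item For $k\geq2$, every triple allowed in the second class is attained with $\xx_n-\sss=O(\delta_n)$, for any prescribed $\delta_n>0$.
\item Every triple allowed in the third class is attained with a contraction of $\F^N$ that is $C^\infty$ as a function of real variables.
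\end{enumerate}
\end{theorem}

The conditions are necessary by Theorems \ref{th:agree} and \ref{th:low}. For sufficiency, we may take $\sss=\zero$, since both methods commute with translations.

The triple $(\zero,\zero,\zero)$ is attained by a linear contraction. Indeed, let $\xx_n=\sum_{i=1}^{k+1}\lambda_i^n\vv_i$, with orthonormal $\vv_i$ and $1>\lambda_1>\cdots>\lambda_{k+1}>0$. Then \eqref{rank} holds, and by \cite{Sidi86}, the $k$th rows of both methods exist for large $n$ and are $O(\lambda_{k+1}^n)$. The remaining assertions follow from Theorems \ref{th:fast}, \ref{th:slow}, and \ref{th:complex} below.

\subsection{A common wrong limit}

\begin{lemma}\label{le:base}
Let $d\geq2$, $\vv\in\F^d$, and $\delta_n>0$. There is a sequence $\yy_n\to\zero$ in $\F^d$ such that $\|\yy_n\|\leq\delta_n$, all $\HH_n$ are nonsingular, and $\hh_n\to\vv$.
\end{lemma}
\begin{proof}
Choose vectors $\vv_i\to\vv$ and $\ww_{i,l}$, where $i\geq0$ and $2\leq l<d$, such that any $d$ vectors of this whole list are linearly independent. Prescribe
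$$\Delta\yy_{di}=t_i\vv_i,\qquad\Delta\yy_{di+1}=t_i(1-t_i)\vv_i,\qquad\Delta\yy_{di+l}=t_i\ww_{i,l}\quad(2\leq l<d).$$
Take $t_i\in(0,1)$ so small that the series $\yy_n=-\sum_{m\geq n}\Delta\yy_m$ converge and $\|\yy_n\|\leq\delta_n$.

The set $\{n,\ldots,n+d\}$ contains exactly one pair $\{di,di+1\}$. If we delete $\Delta\yy_{di+1}$ from $\Delta\yy_n,\ldots,\Delta\yy_{n+d}$, we are left with $d$ independent vectors. So, up to a factor, the only linear relation among these $d+1$ differences is
$$(1-1/t_i)\Delta\yy_{di}+(1/t_i)\Delta\yy_{di+1}=\zero.$$
Its coefficients sum to $1$. Hence $\HH_n$ is nonsingular and $\hh_n=\yy_{di}+\vv_i$.
\end{proof}

\begin{lemma}\label{le:perturb}
Let $\{\yy_n\}$ be a sequence in $\F^k\subset\F^N$ with all $\HH_n$ nonsingular, and let $\eta_n>0$. There is a sequence $\{\xx_n\}$ in $\F^N$ satisfying \eqref{rank} such that, for all $n$, $\sM_{n,k}$ exists and
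$$\|\xx_n-\yy_n\|<\eta_n,\qquad\|\sM_{n,k}-\hh_n\|<\eta_n,\qquad\|\sR_{n,k}-\hh_n\|<\eta_n.$$
\end{lemma}
\begin{proof}
We perturb twice. Each time, we must preserve a family of open conditions, each involving finitely many terms, and each term is involved in finitely many of them. We may therefore move every term freely within a sufficiently small ball.

First, move the terms successively within $\F^k$, placing each outside the affine hull of its $k$ predecessors. Keep $\HH_n$ nonsingular, and change $\yy_n$ and $\hh_n$ by less than $\eta_n/2$. All $\YY_n$ are now nonsingular. In unconstrained form, the least squares problems for MPE and RRE have the coefficient matrices $\YY_n$ and $[\,\Delta^2\yy_n\,|\cdots|\,\Delta^2\yy_{n+k-1}\,]$. Both have full column rank, both residuals vanish, and both methods return the new $\hh_n$. Hence both methods are defined and continuous for nearby data in $\F^N$.

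Second, move the terms successively within $\F^N$, placing each outside the affine hull of its $k+1$ predecessors. This is possible because $N\geq k+1$, and it gives \eqref{rank}.
\end{proof}

\begin{theorem}\label{th:fast}
Let $\vv\in\F^N$. In each of the following cases, there is a geometrically convergent sequence that satisfies \eqref{rank} and \eqref{limits} with $\sss=\zero$ and $\sM=\sR=\vv$, and has the stated property.
\begin{enumerate}
\item $k\geq2$, and $\xx_n=O(\delta_n)$ for prescribed $\delta_n>0$.
\item $k\geq3$, and $\xx_{n+1}=\ff(\xx_n)$ for a $C^\infty$ contraction $\ff$ of $\F^N$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Proof of part 1:} Choose orthonormal coordinates with $\vv\in\F^k$. Apply Lemma \ref{le:base} with $d=k$, and then Lemma \ref{le:perturb}, both with the bounds $\min\{\delta_n,2^{-n}\}$.

\noindent{\em Proof of part 2:} Choose orthonormal coordinates with $\vv=(0,\vv')\in\F\times\F^{k-1}=\F^k$. Let $\eta>0$ be small. Lemma \ref{le:base} with $d=k-1$ gives $\yy_n$ with $\|\yy_n\|\leq\eta2^{-n^2}$ and $\hh_n\to\vv'$. Put $\ww_n=-\sum_{m\geq n}2^{m-n}\yy_m$. Then
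$$2\ww_{n+1}-\ww_n=\yy_n,\qquad\|\ww_n\|\leq3\eta2^{-n^2}.$$
Consider the equations \eqref{henrici} for the sequence $(2^{-n},\ww_n)$ in $\F^k$, with an unknown polynomial $\gamma$. The first coordinate requires $\gamma(\zeta)=(2\zeta-1)\beta(\zeta)$. The other equations then become the equations \eqref{henrici} for $\{\yy_n\}$, with the unknown $\beta$. Hence the solution is unique, and the Henrici transform is $(0,\hh_n)$, which tends to $\vv$.

By Lemma \ref{le:perturb}, there is a sequence $\xx_n=2^{-n}\ee_1+O(\eta2^{-n^2})$ satisfying \eqref{rank}, for which both rows tend to $\vv$. Here $\ee_1$ is the first coordinate vector. Let $x^{(1)}$ be the first coordinate of $\xx$, and put $\pp_n=\xx_{n+1}-\frac12x_n^{(1)}\ee_1=O(\eta2^{-n^2})$. Take $\chi\in C^\infty(\R)$, supported in $(\frac34,\frac54)$ and equal to $1$ on $[\frac78,\frac98]$, and define
$$\ff(\xx)=\tfrac12x^{(1)}\ee_1+\sum_{n\geq0}\chi(2^n\operatorname{Re}x^{(1)})\,\pp_n.$$
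The series and all its differentiated series converge uniformly, and $\ff$ has Lipschitz constant at most $\frac12+O(\eta)$. For small $\eta$, it is a contraction and $\ff(\xx_n)=\xx_{n+1}$.
\end{proof}

\subsection{Different limits when $k\geq2$}

\begin{theorem}\label{th:slow}
Let $k\geq2$, and let $\delta_n>0$ satisfy $\delta_n^{1/n}\to1$. Let $\sM\neq\sR$ be vectors in $\F^N$, with $\sR\in[\zero,\sM]$ if $k=2$. Then there is a sequence $\xx_n=O(\delta_n)$ that satisfies \eqref{rank} and \eqref{limits} with $\sss=\zero$.
\end{theorem}

The sequence will have the form $\xx_n=(\yy_n,\ww_n)$. The Henrici transform of $\{\yy_n\}$ will oscillate along a prescribed line. The part $\ww_n$ will be far smaller than $\yy_n$, and will determine how far along this line each method extrapolates.

\medskip
\begin{proof}
It suffices to carry out the construction for large $n$ and then discard the initial terms.

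\medskip\noindent{\em Step 1: Scales.} Put
$$\eta_m=\bigg(\frac{1+|\log\delta_m|}{m}\bigg)^{1/4},\qquad
\varepsilon_n=\sup_{m\geq1}\eta_m\min\{1,(m/n)^{1/8}\},\qquad\sigma_n=\exp(-n\varepsilon_n^4).$$
Since $\eta_m\to0$, we have $\varepsilon_n\downarrow0$. Also, $\varepsilon_n\geq\eta_n$, and $n^{1/8}\varepsilon_n$ is nondecreasing. It follows that
$$\Delta\varepsilon_n=O(1/n),\qquad1/n=o(\varepsilon_n^3),\qquad\sigma_n\leq\delta_n,\qquad\sigma_n\leq\exp(-\varepsilon_1^4\sqrt n),$$
that $\sigma_n$ decreases, and that $\sigma_{n+1}/\sigma_n\to1$.

Call a sequence {\em moderate} if it is $O(\sigma_n^{-p})$ for some $p$, and {\em negligible} if it is $O(\sigma_n^p)$ for every $p$.\footnote{The terms are borrowed from Colombeau's theory of generalized functions.} The sequence $1/\varepsilon_n$ is moderate, and a moderate sequence times a negligible one is negligible. Since $\sum\sigma_m<\infty$, we have $\sum_{m\geq n}\sigma_m^{p+1}=O(\sigma_n^p)$ for $p\geq0$. In particular, the tail sums of a negligible sequence are negligible.

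\medskip\noindent{\em Step 2: The sequence $\{\yy_n\}$.} Put
$$d=1,\quad\hh=\zero\quad\text{if } k=2;\qquad d=2,\quad\hh=2\sR-\sM\quad\text{if } k\geq3.$$
Let $\rr=\sM-\hh$, which is nonzero, and choose orthonormal coordinates with $\hh,\rr\in\F^d$. We construct $\yy_n\in\F^d$ and a bounded real sequence $\{\theta_n\}$ such that
\begin{gather}
\yy_n=O(\sigma_n),\qquad1/\det\YY_n\ \text{ and }\ 1/\det\HH_n\ \text{ are moderate},\label{P1}\\
\hh_n\to\hh,\qquad\Delta\hh_n=(\Delta\theta_n)\rr+O(1/n),\qquad|\Delta\theta_n|\asymp\varepsilon_n^2.\label{P2}
\end{gather}
In both cases, we prescribe $\Delta\yy_n=O(\sigma_n^2)$ and put $\yy_n=-\sum_{m\geq n}\Delta\yy_m=O(\sigma_n)$.

\smallskip{\em The case $d=1$.} Let $t_i=(-1)^i\sigma_{2i}^2$, $\theta_{2i}=\varepsilon_{2i}^2$, $\theta_{2i+1}=0$, and
$$\Delta\yy_{2i+l}=t_i(1-t_i)^l\theta_{2i}\,\rr,\qquad l=0,1.$$
Then $\det\HH_{2i}=-t_i^2\theta_{2i}\rr$ and $\hh_{2i}=\yy_{2i}+\theta_{2i}\rr$. For odd $n$, the differences $\Delta\yy_n$ and $\Delta\yy_{n+1}$ are real multiples of $\rr$ with opposite signs, so $|\det\HH_n|\geq\|\Delta\yy_n\|$ and $\hh_n\in[\yy_n,\yy_{n+1}]$. Thus $\hh_n=\theta_n\rr+O(\sigma_n)$, and \eqref{P1} and \eqref{P2} hold.

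\smallskip{\em The case $d=2$.} Choose $\rr'$ with $\det(\rr',\rr)=1$, and put
$$t_i=\sigma_{3i}^2,\qquad\vv_i=\hh+\varepsilon_{3i}\rr'+(-1)^i\varepsilon_{3i}^2\rr,\qquad\pp_i=\varepsilon_{3i}^2\rr.$$
We have $|\det(\vv_i,\rr)|=|\det(\hh,\rr)+\varepsilon_{3i}|\geq\varepsilon_{3i}$ for large $i$, and $\vv_{i+1}-\vv_i=\mp2\varepsilon_{3i}^2\rr+O(1/i)$. Hence, for large $i$,
$$D_i:=|\det(\vv_i,\pp_i)|\geq\varepsilon_{3i}^3,\qquad D_i':=|\det(\vv_i,\vv_{i+1})|\geq\varepsilon_{3i}^3.$$
Writing $n=3i$ and $t=t_i$, we prescribe
$$\Delta\yy_{n+l}=t(1-t)^l\vv_i+t^5(1-t^5)^l\pp_i,\qquad l=0,1,2.$$
Note that $t_{i\pm1}\sim t$, and that $t$ tends to zero faster than any power of $\varepsilon_n$. Expanding the $2\times2$ determinants, we find
\begin{gather*}
|\det\YY_n|\sim|\det\YY_{n+1}|\sim t^7D_i,\qquad|\det\YY_{n+2}|\sim t^2D_i',\\
|\det\HH_{n-1}|\sim t^3D_{i-1}',\qquad|\det\HH_n|\sim t^{13}D_i,\qquad|\det\HH_{n+1}|\sim t^3D_i'.
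\end{gather*}
This proves \eqref{P1}.

The polynomial $\beta_n$ has the zeros $1-t$ and $1-t^5$, so $\hh_n=\yy_n+\vv_i+\pp_i$. For the indices $n-1$ and $n+1$, the linear systems in \eqref{henrici} are satisfied, up to errors $O(t^4)$, by
$$[\,0,\ 1-1/t,\ 1/t\,]^T\qquad\text{and}\qquad[\,1-1/t,\ 1/t,\ 0\,]^T,$$
respectively. Since $\HH_{n\pm1}^{-1}=O(t^{-4})$, these vectors differ from $\bbeta_{n-1}$ and $\bbeta_{n+1}$ by $O(1)$. Therefore,
$$\hh_{n-1}=\frac{\Delta\yy_n}{t}+O(\sigma_n)=\vv_i+O(\sigma_n),\qquad\hh_{n+1}=\frac{\Delta\yy_{n+1}}{t}+O(\sigma_n)=\vv_i+O(\sigma_n).$$
This gives \eqref{P2}, with $\theta_{3i\pm1}=(-1)^i\varepsilon_{3i}^2$ and $\theta_{3i}=((-1)^i+1)\varepsilon_{3i}^2$.

\medskip\noindent{\em Step 3: A model problem.} Let $j=k-d\geq1$. If $k\geq3$, put $\kappa_n=\sqrt j$. If $k=2$, write $\sR=\tau\sM$ with $0\leq\tau<1$, and put $\kappa_n=\sqrt{1/\tau-1}$ for $\tau>0$ and $\kappa_n=\varepsilon_n^{-1/4}$ for $\tau=0$. In every case,
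\begin{equation}\label{kappa}
\frac{\kappa_n^2\hh+j\sM}{\kappa_n^2+j}\to\sR.
\end{equation}
Let $\omega_n=\Delta\theta_n+\varepsilon_n^3$, so that $\omega_n\sim\Delta\theta_n$. Starting with a nonzero vector at some large index, define $\gv_n\in\F^{j+1}$ by
\begin{equation}\label{g}
\gv_{n+1}=(1-\omega_n)\gv_n+\kappa_n|\omega_n|\,\|\gv_n\|\,\qq_n.
\end{equation}
Here $\qq_n$ is a unit vector orthogonal to those of $\gv_{n-j+1},\ldots,\gv_n$ that are defined. Then
$$\frac{\|\gv_{n+1}\|^2}{\|\gv_n\|^2}=1-2\omega_n+(1+\kappa_n^2)\omega_n^2=1-2\Delta\theta_n-2\varepsilon_n^3+O(\varepsilon_n^{7/2}).$$
This ratio tends to $1$, and is at most $\exp(-2\Delta\theta_n-\varepsilon_n^3)$ for large $n$. The terms $\Delta\theta_n$ telescope, so $\|\gv_n\|^2=O(\exp(-n\varepsilon_n^3))=O(\sigma_n^{1/\varepsilon_n})$. Thus $\gv_n$ is negligible.

The {\em model} methods compute the coefficients of MPE and RRE with $\gv_n,\ldots,\gv_{n+l}$ in place of the differences, and apply these coefficients to $\hh_n,\ldots,\hh_{n+l}$. By \eqref{g}, these $l+1$ vectors $\gv_{n+i}$ are independent for $1\leq l\leq j$, and the MPE vector $\cc$ is $[0,\ldots,0,\omega_{n+l-1}-1,1]^T$. Hence model MPE of order $l$ exists, has $\nu=(\kappa_{n+l-1}\|\gv_{n+l-1}\|)^{-2}$, and returns $\mm_{n+l-1}$, where, by \eqref{P2},
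$$\mm_n=\hh_n+\frac{\Delta\hh_n}{\omega_n}\to\hh+\rr=\sM.$$
By \eqref{sidig}, model RRE of order $j$ returns the weighted mean of $\hh_n$, with weight $\|\gv_n\|^{-2}$, and of $\mm_{n+l}$, $0\leq l<j$, with weights $(\kappa_{n+l}\|\gv_{n+l}\|)^{-2}$. Since $\|\gv_{n+l}\|\sim\|\gv_n\|$ and $\kappa_{n+l}\sim\kappa_n$, this mean tends to $\sR$ by \eqref{kappa}.

\medskip\noindent{\em Step 4: The sequence $\{\xx_n\}$.} Define $(j+1)\times d$ matrices $\BB_n$ and $\AAA_n$, and vectors $\ww_n$, by
$$\BB_n\YY_{n+1}=[\,\zero\,|\cdots|\,\zero\,|\,\gv_n/\beta_{n,d}\,],\qquad\AAA_n=-\sum_{m\geq n}\BB_m,\qquad\ww_n=-\sum_{m\geq n}\AAA_m\Delta\yy_m.$$
By \eqref{cramer} and \eqref{P1}, all three are negligible. Put $\xx_n=(\yy_n,\ww_n)\in\F^{k+1}\subset\F^N$, so that $\xx_n=O(\sigma_n)$.

We have $\Delta\ww_n=\AAA_n\Delta\yy_n$ and $\Delta\AAA_n=\BB_n$, and $\BB_m$ annihilates $\Delta\yy_{m+1},\ldots,\Delta\yy_{m+d-1}$. Consequently,
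$$\Delta\ww_{n+i}=\AAA_n\Delta\yy_{n+i}\quad(0\leq i<d),\qquad\Delta\ww_{n+d}=\AAA_n\Delta\yy_{n+d}+\gv_n/\beta_{n,d},$$
and therefore
\begin{equation}\label{betau}
\sum_{i=0}^d\beta_{n,i}\uu_{n+i}=(\zero,\gv_n).
\end{equation}

\medskip\noindent{\em Step 5: Comparison with the model.} Parametrize $\ggamma\in\F^{k+1}$ by $\xxi=(\pp,\cc)\in\F^d\times\F^{j+1}$ through
$$\gamma(\zeta)=\|\gv_n\|\sum_{i=0}^{d-1}(\YY_n^{-1}\pp)_i\,\zeta^i+\sum_{l=0}^jc_l\,\zeta^l\beta_{n+l}(\zeta).$$
Since $\beta_{n+l}$ has degree exactly $d$, this is a linear bijection, and $\gamma_k$ is a nonzero multiple of $c_j$. Define matrices $\PP$ and $\XX$, and a row vector $\llambda$, by the first equalities below. The second equalities follow from Step 4.
\begin{align*}
\PP\xxi&=\frac{\UU_{n,k}\ggamma}{\|\gv_n\|}=\bigg(\pp,\ \sum_{l=0}^jc_l\frac{\gv_{n+l}}{\|\gv_n\|}\bigg)+(\zero,\AAA_n\pp),\\
\llambda\xxi&=\sum_{i=0}^k\gamma_i=\sum_{l=0}^jc_l+\|\gv_n\|\,[1,\ldots,1]\,\YY_n^{-1}\pp,\\
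\XX\xxi&=\sum_{i=0}^k\gamma_i\xx_{n+i}=\bigg(\sum_{l=0}^jc_l\hh_{n+l},\ \zero\bigg)+\bigg(\zero,\ \sum_{l,i}c_l\beta_{n+l,i}\ww_{n+l+i}\bigg)\\
&\hspace{3cm}+\|\gv_n\|\,[\,\xx_n\,|\cdots|\,\xx_{n+d-1}\,]\YY_n^{-1}\pp.
\end{align*}
In each final expression, all terms after the first are negligible linear functions of $\xxi$. Dropping them defines bounded $\PP_0$, $\llambda_0$, and $\XX_0$.

Let $\KK=\PP^*\PP$, and let $\ee$ be the last coordinate vector. RRE minimizes $\|\PP\xxi\|$ subject to $\llambda\xxi=1$. The orthogonality conditions of MPE say that $\KK\xxi$ is a multiple of $\ee$. Hence
\begin{equation}\label{formulas}
\sR_{n,k}=\frac{\XX\KK^{-1}\llambda^*}{\llambda\KK^{-1}\llambda^*},\qquad\sM_{n,k}=\frac{\XX\KK^{-1}\ee}{\llambda\KK^{-1}\ee},
\end{equation}
provided $\KK$ is nonsingular and the last denominator is nonzero. With $\KK_0=\PP_0^*\PP_0$, $\llambda_0$, and $\XX_0$, the same formulas give the model methods of order $j$. By \eqref{g},
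$$\det\KK_0\sim\prod_{l=0}^{j-1}(\kappa_{n+l}\omega_{n+l})^2,\qquad\llambda_0\KK_0^{-1}\llambda_0^*\geq1,\qquad\llambda_0\KK_0^{-1}\ee\sim\frac1{\kappa_{n+j-1}^2\omega_{n+j-1}}.$$
Thus $\KK_0^{-1}$ and the reciprocals of both model denominators are moderate, while $\KK-\KK_0$ is negligible. It follows that $\KK$ is nonsingular for large $n$, which is \eqref{rank}, and that $\KK^{-1}-\KK_0^{-1}$ is negligible. Therefore $\sM_{n,k}$ exists for large $n$, and the vectors in \eqref{formulas} differ negligibly from the model vectors. By Step 3, they tend to $\sR$ and $\sM$.
\end{proof}

\subsection{Different limits when $k=1$ and $\F=\C$}

The proof of part 2 of Theorem \ref{th:low} used the fact that $\alpha_n$ is eventually of one sign. In $\C^2$, the argument of $\alpha_n$ can keep turning while the complex line through $\uu_n$ converges.

\begin{theorem}\label{th:complex}
Let $k=1$, $N\geq2$, and $\zero\neq\vv\in\C^N$. There is a sequence in $\C^N$ that satisfies \eqref{rank} and \eqref{limits} with $\sR=\sss$ and $\sM=\sss+\vv$.
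\end{theorem}
\begin{proof}
After scaling and choosing orthonormal coordinates, we may take $\vv=(1,0)\in\C^2$. For large $n$, put
$$\chi_n=\tfrac32n^{2/3},\qquad\qq_n=\big((1-n^{-1/6})^{1/2},\ n^{-1/12}e^{\ii\chi_n}\big),$$
$$Q_n=n^{3/4}e^{2\ii\sqrt n},\qquad P_n=Q_n+\ii\sqrt n,\qquad\uu_n=\qq_n/P_n.$$

We first show that $\sum\uu_n$ converges. We have $1/P_n=1/Q_n-\ii\sqrt n/Q_n^2+O(n^{-5/4})$. Apart from absolutely summable terms, the coordinates of $\uu_n$ are therefore sums of terms $\rho_ne^{\ii\varphi_n}$, where $\rho_n=O(n^{-3/4})$, $\Delta\rho_n=O(n^{-7/4})$, and $\varphi_n$ is one of
$$-2\sqrt n,\qquad-4\sqrt n,\qquad\chi_n-2\sqrt n,\qquad\chi_n-4\sqrt n.$$
Such a term equals $r_n\Delta(e^{\ii\varphi_n})$ with $r_n=\rho_n/(e^{\ii\Delta\varphi_n}-1)$. Since $r_n=O(n^{-1/4})$ and $\Delta r_n=O(n^{-5/4})$, summation by parts gives convergence. Let $\{\xx_n\}$ have the differences $\uu_n$, and let $\sss$ be its limit.

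The $\qq_n$ are unit vectors, and $\Delta\chi_n=n^{-1/3}+O(n^{-4/3})$. Hence
$$\ip{\qq_n}{\qq_{n+1}}=1+\ii n^{-1/2}+O(n^{-5/6}),\qquad|\det(\qq_n,\qq_{n+1})|\sim n^{-5/12}.$$
The second relation gives \eqref{rank}. As $\|\Delta\uu_n\|\geq\|\uu_n\|\,|\det(\qq_n,\qq_{n+1})|$, it also gives $\sR_{n,1}-\xx_n=O(n^{-1/3})$ by \eqref{rre1}.

Finally, $Q_{n+1}/Q_n=1+\ii n^{-1/2}+O(1/n)$. With $\alpha_n$ as in \eqref{mpe1}, we obtain
$$\alpha_nP_{n+1}=P_{n+1}-\ip{\qq_n}{\qq_{n+1}}P_n=\ii\sqrt n\,(-\ii n^{-1/2})+O(n^{-1/12})\to1.$$
Since $P_{n+1}\sim P_n$, we conclude that $\sM_{n,1}-\xx_n=\qq_n/(\alpha_nP_n)\to(1,0)$.
\end{proof}

This completes the proof of Theorem \ref{th:class}.

\section{Concluding remarks}\label{se5}

\begin{enumerate}
\item Agreement between the limits of MPE and RRE does not certify that the limit of the sequence has been found. For a geometrically convergent sequence, the two limits agree whenever they exist, whether or not they are correct.
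\item Without geometric convergence, the roles of the two methods depend on the order. For $k\leq2$, if the limit of MPE is correct, then so is that of RRE, when it exists. For $k\geq3$, either method can converge to $\sss$ while the other converges elsewhere.
\item By part 2 of Theorem \ref{th:fast}, smoothness and contractivity alone do not guarantee that even a subsequence of a row with $k\geq3$ tends to the fixed point. This is consistent with \cite{Sidi20}. In our example, the Jacobian at the fixed point has rank one, so the hypothesis of that paper on the Krylov matrices fails.
\item We have not determined whether the constant in \eqref{main} is the best possible, or whether a wrong limit can occur for an analytic contraction.
\end{enumerate}

\end{document}
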